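\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Ker}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\Risk}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Bias}{\mathfrak B}
\allowdisplaybreaks

\title{Universal Consistency of Dirichlet Active Learning\\ and a Sharp Temperature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
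\maketitle

\begin{abstract}
Dirichlet Active Learning (DiAL) queries labels where a kernel-smoothed Dirichlet field has large variance. Miller and Murray proved that its classifier is consistent for i.i.d.\ binary labels with a uniformly continuous regression function, and left open the case of labels selected by DiAL. We prove strong consistency under DiAL's own queries, for any number of classes and every measurable regression function. It suffices that the bandwidth $h$ tends to zero, that $nh^d\to\infty$, and that the inverse temperature is $O(nh^d)$. The proof gives exponential tail bounds and the minimax $L^1$ rate for H\"older functions. For the Gaussian kernel the temperature condition is also necessary: without it the risk can be close to one while the Bayes risk is close to zero. For almost everywhere continuous regression functions we obtain consistency at every temperature, including greedy maximization. Finally, we prove convergence of the sampling distribution to the steady state that Miller and Murray derived formally.
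\end{abstract}

\section{Introduction}

When labels are expensive, it is natural to let the current classifier decide which label to obtain next. This has a statistical cost. The labeled points depend on one another and on earlier labels, and they do not follow the distribution on which the classifier will be tested. Classical consistency theorems then no longer apply, and a rule that is consistent on passive data may fail on data it has selected for itself.

We study this problem for \emph{Dirichlet Active Learning} (DiAL), introduced by \citet{MM}. In DiAL each observed label contributes fractional counts to nearby points through a kernel. The counts define a Dirichlet distribution at each point, whose mean is used to classify and whose variance is used to select queries.

\subsection{Setup and main contributions}

Let $(\X,\mu)$ be a standard Borel probability space of inputs, and let there be $K\ge2$ classes. The class probabilities are given by a measurable map $\eta$ from $\X$ to the simplex $\Delta_K$. Fix a prior weight $\alpha_0>0$ and a measurable kernel $\Ker:\X\times\X\to[0,1]$. After observing $(X_1,Y_1),\dots,(X_i,Y_i)$, DiAL forms
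\[
b_i(x)=\sum_{j\le i}\Ker(X_j,x),\qquad \beta_i=K\alpha_0+b_i,\qquad
\hat p^{\,i}(x)=\frac{\alpha_0\one+\sum_{j\le i}\Ker(X_j,x)e_{Y_j}}{\beta_i(x)} .
\]
The \emph{Dirichlet variance} is
\[
V_i(x)=\frac{G(\hat p^{\,i}(x))}{\beta_i(x)+1},\qquad G(p)=1-|p|^2 .
\]
Given the history $\F_i$, the \emph{proportional sampling} policy draws $X_{i+1}$ from $q_i\,d\mu$, where
\[
q_i=e^{\lambda_iV_i}/Z_i,\qquad Z_i=\int e^{\lambda_iV_i}\,d\mu\ \ge1 .
\]
The inverse temperature $\lambda_i\ge0$ may be any $\F_i$-measurable quantity. The value $\lambda_i=\infty$ denotes the \emph{maximum value} policy, which queries a maximizer of $V_i$; in that case we assume a maximizer exists and is chosen measurably. Given $\F_i$ and $X_{i+1}$, the label $Y_{i+1}$ has law $\eta(X_{i+1})$.

After $n$ queries the classifier is $\hat y_n(x)\in\arg\max_k\hat p^{\,n}_k(x)$. The kernel may depend on the budget $n$. Write $\Risk$ for the misclassification probability and $\Risk^*$ for the Bayes risk. The usual plug-in inequality gives
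\[
\Risk(\hat y_n)-\Risk^*\le\sqrt2\,\Err_n,\qquad \Err_n:=\int|\hat p^{\,n}-\eta|\,d\mu .
\]

The consistency theorem of \citet{MM} concerns a heat kernel with $K=2$, uniformly continuous $\eta$, and $\lambda_i=0$, which is passive sampling. They leave the following question open.
\begin{center}
\fbox{\textit{Is the classifier consistent when its labels are selected by Dirichlet variance?}}
\end{center}
We summarize our answer for a kernel of bandwidth $h$ on a bounded subset of $\R^d$. For the heat kernel at time $t$, $h=\sqrt t$.

\begin{enumerate}[label=\textbf{\arabic*)}]
\item \textbf{Strong universal consistency under active sampling.}

If $h\to0$, $nh^d\to\infty$ and $\lambda_i=O(nh^d)$, then $\Prob(\Err_n>\e)$ decays exponentially in $n$ for every measurable $\eta$. For H\"older $\eta$ the error has the minimax order (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).

\item \textbf{A sharp temperature threshold.}

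For the Gaussian kernel with constant or polynomial schedules, the condition $\lambda_i=O(nh^d)$ is necessary as well as sufficient for consistency under all distributions (Theorem~\ref{thm:sharp}).

\item \textbf{Guarantees at every temperature.}

If $\eta$ is almost everywhere continuous and $h^2\log n\to0$, no restriction on the temperature is needed. This includes the maximum value policy (Theorem~\ref{thm:all}).

\item \textbf{A proof of asymptotic exploitation.}

For the heat kernel and a linear schedule, the sampling densities converge on average, in total variation, to the solution of $\bar q\propto\exp(\lambda_*G(\eta)/\bar q)$ (Theorem~\ref{thm:steady}).
\end{enumerate}

\subsection{Previous Work}

\subsubsection{Passive sampling}

Universal consistency of local averaging goes back to \citet{Stone}. \citet{DK} proved exponential $L^1$ bounds for kernel estimates; see also \citet[Chapter 10]{DGL}. Kernel-weighted Beta updates appear in \citet{GPH}, and \citet{Rolland} proved rates for them with Lipschitz $\eta$ and i.i.d.\ uniform inputs.

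Our comparisons with \citet{MM} refer to their arXiv text. Their theorem displays an error of order $\sqrt{\log(1/\delta)/n}$ under $nt^{d/2}\to\infty$. Its proof uses $nt^d\to\infty$ and gives an exponential tail for each fixed $\e$ and all large $n$. We read the theorem in the second sense, since a root-$n$ rate cannot hold uniformly over a H\"older class (Remark~\ref{rem:minimax}). Their proof relies on McDiarmid's inequality. That tool is unavailable here, because changing one label changes all later queries.

\subsubsection{Active sampling}

\citet{Dasgupta} obtains consistency of nearest neighbor rules by adding forced random queries to a selective sampler. \citet{GT} extend this approach to weighted averages. Their positive results with label noise assume continuous $\eta$ and weights with shrinking support, and they give an adversarial sampler that makes nearest neighbors almost always wrong. \citet{RC} prove consistency without smoothness for a modified nearest neighbor rule, using two sampling rounds and reserving a fixed share of passive queries. We analyze a fully sequential method without adding any queries, and our counterexample is for that same method.

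Methods designed for margin conditions attain faster classification rates under those conditions \citep{Minsker,LCK}. We claim no such acceleration for DiAL. Sampling by estimated variance over finitely many options was studied by \citet{AGS}.

\subsubsection{Techniques}

The covering argument in Lemma~\ref{lem:kernels}(b) is that of \citet{DK}. Lemma~\ref{lem:budget}(i) is an analogue of the bounds on summed posterior variances for Gaussian process bandits \citep{Srinivas}. Lemma~\ref{lem:mart} uses the known device of smoothing a norm to reduce a vector martingale to a scalar one \citep{JN,RS}. The energy in Section~\ref{sec:steady} is a weighted version of the one used in kernel herding \citep{CWS}.

\subsection{Summary of Notation}

We write $|\cdot|$ for the Euclidean norm, $e_k$ for the standard basis vectors, $\one$ for the all-ones vector, and $\one\{\cdot\}$ for an indicator. The norm $\|\cdot\|_1$ is that of $L^1(\mu)$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or the bandwidth. We often use that $\Delta_K$ has diameter $\sqrt2$ and that $G$ is $2$-Lipschitz on it. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^u$ with probability at most $e^{-u}$.

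\section{Propagation operators}

Put $m(x)=\int\Ker(z,x)\,d\mu(z)$. We assume $m>0$ almost everywhere and set $d\sigma=d\mu/m$. For a bounded measurable $f$, scalar or vector valued, define
\[
\varphi_f(z)=\int\Ker(z,x)\,|f(z)-f(x)|\,d\sigma(x).
\]

\begin{definition}
The kernel $\Ker$ is \emph{$(M,\Theta)$-regular} if
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $\sum_{j=1}^J\bigl(1+\sum_{i<j}\Ker(z_i,z_j)\bigr)\ge J^2/M$ for every finite sequence $z_1,\dots,z_J$ in $\X$;
\item $\sigma(\X)\le M$;
\item $\int\Ker(z,x)\,d\sigma(x)\le\Theta$ for every $z$.
\end{enumerate}
A sequence of kernels is \emph{localizing} if $\|\varphi_f\|_1\to0$ for every bounded measurable $f$.
\end{definition}

Integrating (R3) against $\mu$ shows that $\Theta\ge1$. One may think of $M$ as the number of regions the kernel resolves, so that
\[
N:=n/M
\]
is the number of labels available per region.

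We consider two families. A \emph{heat kernel} on a probability space $(\X,\mu')$ is a family of measurable symmetric densities $p_t\ge0$, satisfying $\int p_t(z,\cdot)\,d\mu'=1$ and the Chapman--Kolmogorov identity at all points. We require that its semigroup $P_t$ be strongly continuous on $L^2(\mu')$ and that $D_t:=\sup_xp_t(x,x)<\infty$. By Cauchy--Schwarz, $p_t\le D_t$ and $D_t\ge1$.

A kernel on a bounded set $\X\subset\R^d$ is of \emph{Gaussian type} with bandwidth $h\le1$ if, for a fixed $c_0\in(0,1]$,
\[
c_0\one\{|z-x|\le h\}\le\Ker(z,x)\le c_0^{-1}\exp(-c_0|z-x|^2/h^2).
\]

\begin{lemma}\label{lem:kernels}
\begin{enumerate}[label=(\alph*)]
\item Let $p_t$ be a heat kernel on $(\X,\mu')$. Suppose that $\kappa^{-1}\le d\mu'/d\mu\le\kappa$ and $\kappa^{-1}p_t/D_t\le\Ker\le\kappa p_t/D_t$. Then $\Ker$ is $(2\kappa^2D_t,\kappa^4)$-regular, and it is localizing as $t\to0$.
\item For every $\mu$, a kernel of Gaussian type is $(Ch^{-d},C)$-regular, and it is localizing as $h\to0$. If $f$ is $s$-H\"older with $0<s\le1$, then $\sup\varphi_f\le C_fh^s$.
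\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Chapman--Kolmogorov and Jensen's inequality,
\[
\sum_{i,j\le J}p_t(z_i,z_j)=\int\Bigl(\sum_{j\le J}p_{t/2}(z_j,\cdot)\Bigr)^2d\mu'\ge J^2 .
\]
So the sum in (R1) is at least $J+(J^2/D_t-J)/(2\kappa)\ge J^2/(2\kappa D_t)$. Next, $m\ge\kappa^{-2}/D_t$ and hence $\Ker/m\le\kappa^3p_t$. These give (R2) and (R3). Finally,
\[
\|\varphi_f\|_1\le\kappa^5\Bigl(\iint p_t(z,x)|f(z)-f(x)|^2d\mu'd\mu'\Bigr)^{1/2}
=\kappa^5\sqrt{2\langle f,f-P_tf\rangle_{\mu'}}\longrightarrow0 .
\]

(b) Suppose $\X$ is partitioned into $P$ cells, within each of which $\Ker\ge c_0$. If a cell contains $J'$ of the $z_j$, these contribute at least $J'+c_0J'(J'-1)/2\ge c_0J'^2/2$ to the sum in (R1). By Cauchy--Schwarz,
\begin{equation}\label{eq:cells}
\text{(R1) holds with }M=2P/c_0 .
\end{equation}
Take the cells of a cubic grid of diameter $h$, so that $P\le Ch^{-d}$. On a cell $A$ we have $m\ge c_0\mu(A)$, so $\sigma(A)\le1/c_0$. This gives (R2). Summing the Gaussian upper bound over cells gives
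\[
\int\Ker(z,x)|z-x|^s\,d\sigma(x)\le Ch^s\qquad(0\le s\le1),
\]
which proves (R3) and the H\"older bound. For Lipschitz $g$ we obtain $\|\varphi_f\|_1\le C_gh+(\Theta+1)\|f-g\|_1$. Lipschitz functions are dense in $L^1(\mu)$, so the kernels are localizing.
\end{proof}

\begin{example}[The density-dependent heat kernel]\label{ex:heat}
Let $\X$ be a bounded connected Lipschitz domain and $d\mu=\rho\,dx$, with $\rho$ bounded above and away from zero. Let $p_t$ be the Neumann heat kernel of $\Delta_\rho=\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot)$ with respect to $\mu$. The kernel of \citet{MM} is $(e^{t\Delta_\rho}\delta_z)(x)=\rho(z)p_t(z,x)$. We divide it by the constant $D_t\sup\rho$, so that a label contributes at most one count.

For $t\le1$, $p_t$ is bounded above and below by functions of the form $Ct^{-d/2}\exp(-c|z-x|^2/t)$ \citep{GSC}. Both parts of Lemma~\ref{lem:kernels} therefore apply, with $h=\sqrt t$ and $N\asymp nt^{d/2}$. If $\rho$ degenerates, part (a) still applies to the symmetric kernel $p_t/D_t$ whenever $D_t$ is finite.
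\end{example}

\section{Query point selection}

The Dirichlet variance at a point can increase after a query. The next lemma does not require it to be monotone.

\begin{lemma}\label{lem:budget}
Assume (R1), and let $v,\gamma>0$.
\begin{enumerate}[label=(\roman*)]
\item On every trajectory, $\#\{i<n:V_i(X_{i+1})>v\}\le M/v$.
\item For arbitrary $\lambda_i\in[0,\infty]$ we have $\sum_{i<n}\E\,\mu\{V_i>v\}\le M/v$. In particular $V_*:=\min_{i<n}V_i$ satisfies $\E\,\mu\{V_*>v\}\le1/(Nv)$.
\item If $\lambda_i\le\Lambda N$, then $q_i\le e^{\Lambda/\gamma}$ on $A_i^\gamma:=\{V_i\le1/(\gamma N)\}$. At most $\gamma n$ steps $i<n$ have $X_{i+1}\notin A_i^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) List the queries in question in order as $z_1,\dots,z_J$. Since $V_i\le1/(1+b_i)$, each satisfies $1+\sum_{i<j}\Ker(z_i,z_j)<1/v$. Thus (R1) gives $J^2/M\le J/v$.

(ii) Let $A=\{V_i>v\}$. By (i), it suffices to show $\Prob(X_{i+1}\in A\mid\F_i)\ge\mu(A)$. For $\lambda_i=\infty$ this holds because a maximizer lies in $A$ whenever $A$ is nonempty. Otherwise put $a=e^{\lambda_iv}/Z_i$, so that $q_i\ge a$ on $A$ and $q_i\le a$ off $A$. If $a\ge1$, integrate over $A$. If $a<1$, integrate over its complement.

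(iii) Use $Z_i\ge1$, and apply (i) with $v=1/(\gamma N)$.
\end{proof}

\section{Theory}

\subsection{Summary of results and discussion}

An active learner can fail by neglecting a region, or by sampling it only at atypical points. When $\lambda_i=O(N)$, Lemma~\ref{lem:budget} rules out both. It forces $q_i$ to be bounded below at half of the steps, and bounded above at most of the queried points. Section~\ref{sec:main} turns this into a finite-sample bound.

Section~\ref{sec:sharp} shows that the second failure occurs as soon as $\lambda_i/N$ is unbounded. If $\eta$ is continuous, however, there are no atypical points. Section~\ref{sec:all} shows that a small variance at any one time then certifies a small final error. Section~\ref{sec:steady} identifies the sampling distribution in the critical regime.

The necessity result uses the Gaussian kernel and a singular $\mu$. We do not determine whether the threshold is also necessary in the setting of Example~\ref{ex:heat}.

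\subsection{Consistency under proportional sampling}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Ker$ be $(M,\Theta)$-regular, let $\eta$ be measurable, and suppose $0\le\lambda_i\le\Lambda N$ for all $i<n$. Put
\[
\Bias=\min\Bigl\{\sup\varphi_\eta,\ \inf_{\gamma>0}\bigl(2\Theta\gamma+e^{\Lambda/\gamma}\|\varphi_\eta\|_1\bigr)\Bigr\}.
\]
Then for every $u>0$, with probability at least $1-4e^{-u}$,
\[
\Err_n\le4e^{8\Lambda}\Bigl(\Bias+\frac{K\alpha_0}{N}+7\sqrt{\frac{\Theta}{N}}+9\Theta\sqrt{\frac un}\Bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Consider a localizing sequence of $(M_n,\Theta)$-regular kernels with $M_n/n\to0$. Suppose the run of length $n$ has $\lambda_i\le\Lambda n/M_n$. For every measurable $\eta$, every $\e>0$, and all large $n$,
\[
\Prob(\Err_n>\e)\le4\exp\Bigl(-\frac{n\e^2}{(72\,\Theta e^{8\Lambda})^2}\Bigr).
\]
Hence $\Risk(\hat y_n)\to\Risk^*$ almost surely, however the runs are coupled. The hypotheses hold in both of the following cases:
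\begin{itemize}
\item the heat kernel of Example~\ref{ex:heat}, with $t\to0$, $nt^{d/2}\to\infty$ and $\lambda_i\le Cnt^{d/2}$;
\item any kernel of Gaussian type and any $\mu$, with $h\to0$, $nh^d\to\infty$ and $\lambda_i\le Cnh^d$.
\end{itemize}
In both cases, if $\eta$ is $s$-H\"older with $0<s\le1$ and $h\asymp n^{-1/(2s+d)}$, then with probability at least $1-4e^{-u}$,
\[
\Err_n\le C\bigl(n^{-s/(2s+d)}+\sqrt{u/n}\bigr).
\]
\end{corollary}

\begin{proof}
Localization gives $\limsup\Bias\le2\Theta\gamma$ for each $\gamma$, so $\Bias\to0$. In Theorem~\ref{thm:main} choose $u$ so that the last term contributes $\e/2$. The rest follows from the Borel--Cantelli lemma and Lemma~\ref{lem:kernels}.
\end{proof}

\begin{remark}\label{rem:minimax}
No query strategy improves this rate over the H\"older class. The argument is standard; compare \citet{CWN}. Let $\mu$ be uniform on $[0,1]^d$ and $K=2$. Divide the cube into cells of side $h\asymp n^{-1/(2s+d)}$, and let $\eta_1$ be $1/2$ plus a bump of height $\pm ch^s$ on each cell. Flipping one sign changes the law of the data by a Kullback--Leibler divergence of at most $Cc^2h^{2s}$ times the expected number of queries in that cell. The average over cells is at most $Cc^2nh^{2s+d}$, which is small for small $c$. Assouad's method then gives expected $L^1$ error of order at least $h^s$.
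\end{remark}

\begin{remark}
The budget need not be known in advance. The proof below uses only that the $V_i$ are nonnegative and satisfy Lemma~\ref{lem:budget}(i). Suppose $V_i$ is computed with a kernel of Gaussian type whose bandwidth $h_i$ decreases to zero. By \eqref{eq:cells}, Lemma~\ref{lem:budget}(i) still holds with $M=Ch_n^{-d}$. A single infinite run is therefore strongly consistent if $ih_i^d$ increases to infinity and $\lambda_i\le Cih_i^d$.
\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We begin with a substitute for McDiarmid's inequality.

\begin{lemma}\label{lem:mart}
Let $\sigma(\X)\le M$. Let $v_1,\dots,v_n$ be jointly measurable random functions on $\X$ with values in a Euclidean space, such that $(v_j(x))_j$ is a martingale difference sequence for $(\F_j)$ at each $x$. Suppose $|v_j|\le2$ and $\int|v_j|\,d\sigma\le2\Theta$. Then with probability at least $1-e^{-u}$,
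\[
\int\Bigl|\sum_{j\le n}v_j\Bigr|\,d\sigma\le2\sqrt{2\Theta Mn}+2\Theta\sqrt{2nu}.
\]
\end{lemma}

\begin{proof}
Let $S_j=v_1+\dots+v_j$ and $\psi(y)=\sqrt{a^2+|y|^2}$. Since $|\nabla\psi|\le1$ and $\nabla^2\psi\preceq I/a$,
\[
\psi(S_j)\le\psi(S_{j-1})+\nabla\psi(S_{j-1})\cdot v_j+|v_j|^2/(2a).
\]
Sum over $j$ and integrate, using $\int|v_j|^2d\sigma\le4\Theta$. This gives
\[
\int|S_n|\,d\sigma\le aM+\frac{2n\Theta}a+\sum_{j\le n}\int\nabla\psi(S_{j-1})\cdot v_j\,d\sigma .
\]
The last sum is a real martingale with increments bounded by $2\Theta$. Apply the Azuma--Hoeffding inequality and take $a=\sqrt{2n\Theta/M}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $u\le n/32$, since otherwise the bound exceeds $\sqrt2$.

\paragraph{Part 1: the error weighted by the counts.}
By the definition of $\hat p^{\,i}$,
\begin{equation}\label{eq:decomp}
\beta_i(x)|\hat p^{\,i}(x)-\eta(x)|\le K\alpha_0+|S_i(x)|+\sum_{j\le i}\Ker(X_j,x)|\eta(X_j)-\eta(x)|,
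\end{equation}
where $S_i(x)=\sum_{j\le i}\Ker(X_j,x)(e_{Y_j}-\eta(X_j))$. Take $i=n$ and integrate against $\sigma$. By (R2) and (R3), Lemma~\ref{lem:mart} applies to $S_n$. The last term integrates to $\sum_{j\le n}\varphi_\eta(X_j)$, which is at most $n\sup\varphi_\eta$.

Since $0\le\varphi_\eta\le2\Theta$, Lemma~\ref{lem:budget}(iii) also gives, for each $\gamma>0$,
\[
\sum_{j\le n}\varphi_\eta(X_j)\le2\Theta\gamma n+\sum_{i<n}\varphi_\eta(X_{i+1})\one\{X_{i+1}\in A_i^\gamma\}.
\]
Each summand on the right has conditional mean at most $e^{\Lambda/\gamma}\|\varphi_\eta\|_1$. Apply Azuma--Hoeffding and let $\gamma$ run through a deterministic minimizing sequence. By continuity of probability from above, $\sum_j\varphi_\eta(X_j)\le n\Bias+\Theta\sqrt{2nu}$ with probability at least $1-e^{-u}$. Hence, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:weighted}
\int\beta_n|\hat p^{\,n}-\eta|\,d\sigma\le n\Bias+K\alpha_0M+2\sqrt{2\Theta Mn}+3\Theta\sqrt{2nu}.
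\end{equation}
This part is valid for every $u>0$.

\paragraph{Part 2: half of the steps explore.}
Let $I_i=\one\{V_i(X_{i+1})>8/N\}$. Lemma~\ref{lem:budget}(i) gives $\sum_{i<n}I_i\le n/8$. If $Z_i>2e^{8\Lambda}$, then
\[
\Prob(I_i=0\mid\F_i)\le e^{8\Lambda}/Z_i<1/2 .
\]
If this happens at more than $n/2$ steps, then $\sum_{i<n}(\E[I_i\mid\F_i]-I_i)>n/8$. By Azuma--Hoeffding that event has probability at most $e^{-n/32}\le e^{-u}$. Outside it, at least $n/2$ steps have $q_i\ge1/Z_i\ge e^{-8\Lambda}/2$ everywhere. Consequently
\begin{equation}\label{eq:Q}
Q(x):=\sum_{i<n}\int\Ker(z,x)q_i(z)\,d\mu(z)\ge\frac{n\,m(x)}{4e^{8\Lambda}}\qquad\text{for all }x .
\end{equation}

\paragraph{Part 3: removing the weights.}
The difference $b_n-Q$ is a sum of martingale differences satisfying the hypotheses of Lemma~\ref{lem:mart}. On the event \eqref{eq:Q},
\[
\frac{n\,\Err_n}{4e^{8\Lambda}}\le\int Q|\hat p^{\,n}-\eta|\,d\sigma
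\le\int\beta_n|\hat p^{\,n}-\eta|\,d\sigma+\sqrt2\int|b_n-Q|\,d\sigma .
\]
Bound the first term by \eqref{eq:weighted} and the second by Lemma~\ref{lem:mart}. The total failure probability is at most $4e^{-u}$. Since $2\sqrt2+4\le7$ and $3\sqrt2+4\le9$, the theorem follows.
\end{proof}

\subsection{Sharpness of the temperature condition}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
Let $\X=[0,1]^d$, $K=2$ and $\Ker(z,x)=\exp(-|z-x|^2/(2h_n^2))$, where $h_n\to0$ and $nh_n^d\to\infty$. Fix $a\ge0$. Let the run of length $n$ use $\lambda_i=\bar\lambda_n(i/n)^a$, with deterministic $\bar\lambda_n\in[0,\infty)$. Then
\[
\E\Risk(\hat y_n)\to\Risk^*\ \text{ for every }(\mu,\eta)
\quad\Longleftrightarrow\quad\bar\lambda_n=O(nh_n^d).
\]
If the condition fails, then for every $\zeta\in(0,1/4)$ there is a single distribution with $\Risk^*=\zeta$ and $\limsup_n\E\Risk(\hat y_n)\ge1-2\zeta$.
\end{theorem}

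In a small isolated cluster the variance is larger at the edge than at the center. At low temperature DiAL therefore queries the edge, even when the edge has very little mass and its labels disagree with those at the center.

\subsubsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:main}. Suppose that $\bar\lambda_n/(nh_n^d)\to\infty$ along a subsequence.

\paragraph{Part 1: construction.}
The only \emph{core} of level $0$ is $[0,1]^d$. To build level $j\ge1$, take $n_j>n_{j-1}$ in the subsequence and write $h=h_{n_j}$. Fill each core of level $j-1$ with a grid of as many cubes of side $(j+3)h$ as fit, and let $J_j$ be their total number. To a grid cube with center $o$ we attach a core of level $j$, namely the closed cube of diameter $h/1000$ centered at $o$, and two \emph{satellites} $o\pm(h/2)e_1$. A core and its two satellites form a \emph{cluster}, which lies in the closed ball of radius $h/2$ about $o$.

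With the earlier levels fixed, $J_jh^d$ has a positive finite limit as $n_j\to\infty$. We can therefore choose $n_j$ so large that
\begin{equation}\label{eq:choice}
N_j:=n_j/J_j\ge j^2,\qquad\bar\lambda_{n_j}\ge j^{2a+3}N_j .
\end{equation}
We also require that the satellites of levels below $j$ number at most $J_j$ and lie at distance at least $jh$ from all cores of level $j-1$.

Let $\mu_\infty$ be the probability measure giving mass $1/J_j$ to each core of level $j$, for all $j$. Let $\mu_j$ be uniform on the satellites of level $j$. Set
\[
\mu=(1-\zeta)\mu_\infty+\zeta\sum_{j\ge1}2^{-j}\mu_j .
\]
Put $\eta_1=1-\zeta$ on the support of $\mu_\infty$ and $\eta_1=\zeta$ elsewhere. In particular $\eta_1=\zeta$ at every satellite, and $\Risk^*=\zeta$.

Consider the run of length $n=n_j$, and in this proof write $N=N_j$ and $J=J_j$. Draw $x\sim\mu_\infty$ independently of the run. Its level-$j$ cluster $\Gamma$ is uniform among the $J$ clusters. Below, ``w.h.p.'' means with probability tending to one as $j\to\infty$. We show that $\hat y_n(x)=2$ w.h.p. This gives $\limsup\E\Risk(\hat y_n)\ge(1-\zeta)^2\ge1-2\zeta$.

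\paragraph{Part 2: the counts in $\Gamma$.}
Define
\[
T_i=\#\{l\le i:X_l\in\Gamma\},\qquad L_i=\sum_{l\le i:\,X_l\notin\Gamma}\ \sup_{y\in\Gamma}\Ker(X_l,y).
\]
Almost surely, each query is a satellite of lower level or lies in a level-$j$ cluster. It is therefore at distance at least $jh$ from every level-$j$ cluster not containing it. The centers are $h$-separated, so summing the Gaussian tail gives $\E L_n\le Ce^{-j^2/4}N$. Also $\E T_n=N$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:upper}
T_n\le jN,\qquad L_n\le N/j^2 .
\end{equation}

For a function $w:\X\to[0,1]$ and a class $k$, the process $\exp\sum_{l\le i}w(X_l)(\zeta/2-\one\{Y_l=k\})$ is a supermartingale, because $\eta_k\ge\zeta$ and $1-e^{-w}\ge w/2$. Condition on $x$ and apply Ville's inequality. For $w=\one_\Gamma$ and for $w=\Ker(\cdot,x)$, w.h.p.
\begin{equation}\label{eq:labels}
\sum_{l\le i}w(X_l)\one\{Y_l=k\}\ge\frac\zeta2\sum_{l\le i}w(X_l)-\log j\qquad(i\le n,\ k=1,2).
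\end{equation}
Take $w=\Ker(\cdot,x)$. Considering separately the cases $b_i(x)\ge4\zeta^{-1}\log j$ and $b_i(x)<4\zeta^{-1}\log j$ shows that $\hat p^{\,i}_k(x)\ge c/\log j$ for all $i$ and $k$. Hence w.h.p.
\[
V_*(x)\ge\frac c{(\beta_n(x)+1)\log j}.
\]
By \eqref{eq:cells}, (R1) holds on the support of $\mu$ with $M=8J$. Lemma~\ref{lem:budget}(ii) and $\mu_\infty\le2\mu$ then give $V_*(x)\le j^{1/4}/N$ w.h.p. Since $\beta_n(x)\le2\alpha_0+T_n+L_n$, we conclude that w.h.p.
\begin{equation}\label{eq:lower}
T_n\ge N/\sqrt j .
\end{equation}

\paragraph{Part 3: a satellite has larger variance than the core.}
Call step $i$ \emph{settled} if $i\ge n/j^2$, $N/j\le T_i\le jN$, $L_i\le N/j^2$, and each label has been seen at least $\zeta T_i/4$ times in $\Gamma$. Given $x$, this is determined by $\F_i$.

Fix a settled step, and choose coordinates in which $\Gamma$ is centered at $0$ and $h=1$. Put
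\[
W_k(y)=\sum_{l\le i:\,X_l\in\Gamma,\ Y_l=k}e^{-|X_l-y|^2/2},\qquad W=W_1+W_2,\qquad U=\frac{2W_1W_2}{W^3}.
\]
On $\Gamma$ we have $W_k\ge\zeta T_i/8\ge\zeta N/(8j)$, while $1+2\alpha_0+L_i=O(N/j^2)$. Thus $V_i=(1+O(1/j))U$ uniformly on $\Gamma$. Also $U(0)\ge c/T_i\ge c/(jN)$.

At the satellites $y_\pm=\pm e_1/2$, we have $e^{-|z-y_\pm|^2/2}=e^{-1/8}e^{-|z|^2/2}e^{\pm z_1/2}$, with $|z_1|\le1/2$ for $z\in\Gamma$. The Cauchy--Schwarz and arithmetic--geometric mean inequalities give, respectively,
\begin{align*}
W_k(y_+)W_k(y_-)&\ge e^{-1/4}W_k(0)^2,\\
W(y_+)W(y_-)&\le e^{-1/4}\cosh^2(1/4)\,W(0)^2\le e^{-3/16}W(0)^2 .
\end{align*}
Therefore $U(y_+)U(y_-)\ge e^{1/16}U(0)^2$, and $U\ge e^{1/32}U(0)$ at one of the satellites.

For $y$ in the core, $|\log(W_k(y)/W_k(0))|\le|y|\le1/1000$, and so $U(y)\le e^{1/200}U(0)$. For large $j$, the variance at one satellite thus exceeds its supremum over the core by at least $c/(jN)$.

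By \eqref{eq:choice}, $\lambda_i\ge j^3N$. The satellite has mass $\zeta2^{-j-1}/J$, and by symmetry the core has mass at most $1/J$. Hence at a settled step
\begin{equation}\label{eq:core}
\Prob(X_{i+1}\in\text{core of }\Gamma\mid\F_i,x)\le\zeta^{-1}2^{j+1}e^{-cj^2}\,\Prob(X_{i+1}\in\Gamma\mid\F_i,x).
\end{equation}

\paragraph{Part 4: the vote at $x$.}
We count the queries in the core of $\Gamma$. By \eqref{eq:core} and $\E T_n=N$, w.h.p.\ at most $N/j$ occur at settled steps. The expected number at steps $i<n/j^2$ is at most $2N/j^2$, so w.h.p.\ at most $N/j$ occur there. At most $2N/j$ occur while $T_i<N/j$. By \eqref{eq:upper} and \eqref{eq:labels} with $w=\one_\Gamma$, w.h.p.\ every other step is settled. So w.h.p.\ the core receives at most $4N/j$ queries.

Every other query in $\Gamma$ is one of its two satellites, where $\eta_2-\eta_1\ge1/2$ and $\Ker(\cdot,x)\ge1/2$. By \eqref{eq:upper} and \eqref{eq:lower}, w.h.p.
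\[
\sum_{l\le n}\Ker(X_l,x)(\eta_2-\eta_1)(X_l)\ge\frac14\Bigl(T_n-\frac{4N}j\Bigr)-\frac{4N}j-L_n\ge\frac N{8\sqrt j}.
\]
The vote $\beta_n(x)(\hat p^{\,n}_2-\hat p^{\,n}_1)(x)$ differs from this sum by a martingale with second moment at most $\E(T_n+L_n)\le CN$. By Chebyshev's inequality, the difference reaches $N/(8\sqrt j)$ in absolute value with probability at most $Cj/N\le C/j$. Hence $\hat y_n(x)=2$ w.h.p.
\end{proof}

\subsection{Consistency at arbitrary temperatures}\label{sec:all}

At low temperature, DiAL may stop sampling a region whose labels appear pure, so \eqref{eq:Q} is no longer available. We compare the error directly with the variance.

\begin{theorem}\label{thm:all}
Assume (R1), and allow arbitrary $\lambda_i\in[0,\infty]$. Let $\omega:\X\to[0,\infty)$ be measurable and satisfy
\begin{equation}\label{eq:osc}
\Ker(z,x)|\eta(z)-\eta(x)|\le\omega(x)\Ker(z,x)+1/n\qquad\text{for all }z,x .
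\end{equation}
Then $\E\,\Err_n\le C(\|\omega\|_1+N^{-1/2})$, where $C$ depends only on $K$ and $\alpha_0$.
\end{theorem}

\begin{corollary}
Let $\Ker$ be of Gaussian type, as in Example~\ref{ex:heat} for instance. Let $\mu$ and $\lambda_i\in[0,\infty]$ be arbitrary. If $\eta$ is continuous at $\mu$-almost every point, $h^2\log n\to0$ and $nh^d\to\infty$, then $\E\,\Err_n\to0$. If $\eta$ is $s$-H\"older, a suitable $h$ gives
\[
\E\,\Err_n\le C\bigl((\log n)^{d/2}/n\bigr)^{s/(2s+d)} .
\]
If $\Ker$ vanishes for $|z-x|\ge Ch$, both statements hold without the logarithms.
\end{corollary}

\begin{proof}
We have $\Ker\le1/(2n)$ at distances of at least $r=Ch\sqrt{\log n}$, or $r=Ch$ in the last case. So \eqref{eq:osc} holds with $\omega(x)=\sup_{|z-x|<r}|\eta(z)-\eta(x)|$. Use dominated convergence for the first statement, and balance $r^s$ against $(nh^d)^{-1/2}$ for the second.
\end{proof}

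\subsubsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Fix $x$ and suppress it from the notation. Write $g=G(\eta(x))$, $\delta_i=|\hat p^{\,i}(x)-\eta(x)|$ and $w_j=\Ker(X_j,x)$. Let $u\ge1$.

\paragraph{Part 1: a bound at all times.}
Fix $\theta\in(0,1]$, and let $S_i$ be as in \eqref{eq:decomp}. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $w_j^2\le w_j$, each process
\[
\exp\Bigl(\pm\theta S_{i,k}-\theta^2\sum_{j\le i}w_j\,\eta_k(X_j)(1-\eta_k(X_j))\Bigr)
\]
is a supermartingale. Apply Ville's inequality and sum over $k$. With probability at least $1-2Ke^{-u}$,
\[
|S_i|\le\theta\sum_{j\le i}w_jG(\eta(X_j))+Ku/\theta\qquad\text{for all }i\le n .
\]
By \eqref{eq:osc}, $\sum_{j\le i}w_j|\eta(X_j)-\eta(x)|\le\omega b_i+1$. As $G$ is $2$-Lipschitz, \eqref{eq:decomp} gives on this event
\begin{equation}\label{eq:line}
\delta_i\le\theta g+3\omega+\frac{Cu}{\theta\beta_i}\qquad\text{for all }i\le n .
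\end{equation}

\paragraph{Part 2: small variance certifies small error.}
Fix a positive $\e\ge\omega$. Suppose that \eqref{eq:line} holds for both $\theta=1/4$ and $\theta=\e/(\e+g)$, and that $V_\tau\le\e^2$ for some $\tau<n$. Then
\[
\alpha_0/\beta_\tau\le1-\max_k\hat p^{\,\tau}_k\le G(\hat p^{\,\tau})\le\e^2(\beta_\tau+1)\le C\e^2\beta_\tau ,
\]
so $1/\beta_\tau\le C\e$. With $\theta=1/4$ we obtain
\[
g\le G(\hat p^{\,\tau})+2\delta_\tau\le C\e^2\beta_\tau+g/2+6\e+Cu/\beta_\tau ,
\]
and hence $g/\beta_\tau\le Cu\e^2$. Now use $\theta=\e/(\e+g)$ and $\beta_n\ge\beta_\tau$:
\[
\delta_n\le4\e+Cu\Bigl(\frac1{\beta_\tau}+\frac g{\e\beta_\tau}\Bigr)\le Cu^2\e .
\]
We have shown that $\Prob(\delta_n>Cu^2\e)\le4Ke^{-u}+\Prob(V_*>\e^2)$.

\paragraph{Part 3: integration.}
Take $\e=u^3\e_0$, where $\e_0=\omega+N^{-1/2}$. Integrating the resulting tail bound against $5u^4\,du$ over $u\ge1$ gives
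\[
\E\delta_n\le C\e_0\bigl(1+\E(V_*/\e_0^2)^{5/6}\bigr)\le C\e_0+CN^{1/3}\,\E V_*^{5/6}.
\]
By Lemma~\ref{lem:budget}(ii),
\[
\int\E V_*^{5/6}\,d\mu\le\int_0^\infty\tfrac56v^{-1/6}\min\{1,1/(Nv)\}\,dv=6N^{-5/6}.
\]
Integrating the bound on $\E\delta_n$ over $x$ completes the proof.
\end{proof}

\subsection{Proof of asymptotic exploitation}\label{sec:steady}

\citet{MM} derive a steady-state equation for linear schedules. Their derivation passes to continuous time, replaces the kernel by a Dirac mass, and assumes convergence. We prove convergence for the discrete random process.

Let $p_t$ be a heat kernel on $(\X,\mu')$, where $d\mu'=r\,d\mu$ and $r$ is bounded above and away from zero. Put
\[
\Ker(z,x)=r(z)p_t(z,x)/D,\qquad D=D_t\sup r .
\]
Their derivation samples relative to Lebesgue measure. That corresponds to taking $\mu$ uniform and $r\propto\rho$, in which case $\Ker$ is the kernel of Example~\ref{ex:heat}.

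\begin{theorem}\label{thm:steady}
Let $t\to0$ and $D/n\to0$, and let $\lambda_i=\lambda_*i/D$ for a fixed $\lambda_*\ge0$. For every measurable $\eta$ there is a unique positive probability density $\bar q$ satisfying
\[
\bar q=\bar Z^{-1}\exp\bigl(\lambda_*G(\eta)/\bar q\bigr)
\]
for some constant $\bar Z$, and
\[
\frac1n\sum_{i<n}\E\|q_i-\bar q\|_1\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
For $Z>0$ and $g\in[0,1]$, the equation $q\log(Zq)=\lambda_*g$ has a unique positive root $q(Z,g)$, which lies in $[1/Z,\,q(Z,1)]$. As $Z$ increases, this root decreases continuously and strictly from $\infty$ to $0$. So exactly one $\bar Z$ makes $\bar q=q(\bar Z,G(\eta))$ integrate to one. This $\bar q$ is bounded above and away from zero.

\paragraph{Part 1: consequences of consistency.}
Here $m=1/D$ and $\sigma=D\mu$. Lemma~\ref{lem:kernels}(a) applies with $M$ a fixed multiple of $D$, so $\lambda_i=\Lambda i/M$ for a constant $\Lambda$. Put
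\[
\ell_i=Db_i=\sum_{j\le i}r(X_j)p_t(X_j,\cdot),\qquad\delta_i=|\hat p^{\,i}-\eta| .
\]
All $o(\cdot)$ terms below are uniform in $i\le n$. For bounded $f$, Lemma~\ref{lem:budget}(iii) gives $\E\sum_{j\le n}\varphi_f(X_j)\le C\gamma n+ne^{\Lambda/\gamma}\|\varphi_f\|_1$ for every $\gamma$. Also, Theorem~\ref{thm:main} and \eqref{eq:weighted} apply to the first $i$ steps, and their tails can be integrated. Hence
\begin{equation}\label{eq:small}
\E\sum_{j\le n}\varphi_f(X_j)=o(n),\qquad\E\int(\ell_i+i)\,\delta_i\,d\mu=o(n).
\end{equation}

\paragraph{Part 2: an energy.}
Let $w=(r\bar q)^{-1/2}$, and define in $L^2(\mu')$
\[
H_i=\sum_{j\le i}\bigl[(rw)(X_j)\,p_{t/2}(X_j,\cdot)-P_{t/2}(w\bar q)\bigr].
\]
Then $P_{t/2}H_i=w(\ell_i-i\bar q)+R_i$, where
\[
R_i(x)=\sum_{j\le i}(w(X_j)-w(x))\,r(X_j)p_t(X_j,x)+i\bigl(w\bar q-P_t(w\bar q)\bigr)(x).
\]
By \eqref{eq:small} and strong continuity, $\E\|R_i\|_1=o(n)$. Also $|R_i|\le C(\ell_i+n)$. For $\gamma\le1$, we have $b_i\le N$ off $A_i^\gamma$, and so $|R_i|\le Cn$ there. Lemma~\ref{lem:budget}(iii) gives
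\[
\sum_{i<n}\E\int|R_i|\,q_i\,d\mu\le e^{\Lambda/\gamma}o(n^2)+C\gamma n^2 .
\]
Since $\gamma$ is arbitrary, this sum is $o(n^2)$.

The increment $H_{i+1}-H_i$ has squared norm at most $CD$ and conditional mean $P_{t/2}(w(q_i-\bar q))$. Expand the square and use the symmetry of $P_{t/2}$, the identity $rw^2=1/\bar q$, and $nD=o(n^2)$. For every $k\le n$,
\begin{equation}\label{eq:energy}
\E\|H_k\|_{L^2(\mu')}^2\le2\sum_{i<k}\E\int(\ell_i-i\bar q)\Bigl(\frac{q_i}{\bar q}-1\Bigr)d\mu+o(n^2).
\end{equation}

\paragraph{Part 3: the drift.}
Write $q_i/\bar q=\xi_ie^{y_i}$, where $\xi_i=\bar Z/Z_i\le\bar Z$ and
\[
y_i=\lambda_*\Bigl(\frac{i\,G(\hat p^{\,i})}{\ell_i+(K\alpha_0+1)D}-\frac{G(\eta)}{\bar q}\Bigr).
\]
The integral in \eqref{eq:energy} vanishes for $i=0$. For $i\ge1$ it equals
\[
\xi_i\int(\ell_i-i\bar q)(e^{y_i}-1)\,d\mu+(\xi_i-1)\int(\ell_i-i\bar q)\,d\mu .
\]
The second integral is $\sum_{j\le i}\int p_t(X_j,x)(r(X_j)-r(x))\,d\mu(x)$. Its absolute value is at most $C\sum_j\varphi_r(X_j)$, which has mean $o(n)$.

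For the first integral we consider two cases. Where $\ell_i\ge i\bar q$, we have $y_i\le C\delta_i$, so $e^{y_i}-1\le C\delta_i$. Where $\ell_i<i\bar q$, we have $1-e^{y_i}\le-y_i\le C(\delta_i+D/i)$. In both cases
\[
(\ell_i-i\bar q)(e^{y_i}-1)\le C(\ell_i+i)\delta_i+CD .
\]
By \eqref{eq:small} and \eqref{eq:energy}, $\E\|H_k\|_{L^2(\mu')}^2=o(n^2)$ uniformly in $k\le n$. Since $P_{t/2}$ is a contraction, it follows that $\E\|\ell_i-i\bar q\|_1=o(n)$.

\paragraph{Part 4: the sampling density.}
Let $I$ be uniform on $\{0,\dots,n-1\}$ and independent of the run. In $\Prob\otimes\mu$-measure we now have $\ell_I/I\to\bar q$, $D/I\to0$ and $\delta_I\to0$. Hence $e^{\lambda_IV_I}\to\bar Z\bar q$ in measure.

With $A=A_I^\gamma$, the bound $Z_I\ge1$ gives
\[
\|q_I-\xi_I\bar q\|_1\le\int_A|e^{\lambda_IV_I}-\bar Z\bar q|\,d\mu+\int_{A^c}q_I\,d\mu+C\mu(A^c).
\]
The first term tends to zero in mean by bounded convergence. By Lemma~\ref{lem:budget}(ii) and (iii), the other two have mean at most $C\gamma$. Thus $\E\|q_I-\xi_I\bar q\|_1\to0$. Both $q_I$ and $\bar q$ integrate to one, so $|1-\xi_I|\le\|q_I-\xi_I\bar q\|_1$. Therefore $\E\|q_I-\bar q\|_1\to0$.
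\end{proof}

\begin{remark}
The uniform limit that \citet{MM} predict for sublinear schedules follows directly from Lemma~\ref{lem:budget}(iii). If $\lambda_i\le\Lambda_nN$ with $\Lambda_n\to0$, then for every $\gamma>0$,
\[
\frac1n\sum_{i<n}\E\|q_i-1\|_1=\frac2n\sum_{i<n}\E\int(q_i-1)_+\,d\mu\le2(e^{\Lambda_n/\gamma}-1)+2\gamma ,
\]
so the left side tends to zero. Thus $\lambda_i\asymp N$ is the smallest scale at which DiAL asymptotically departs from its reference measure. For the Gaussian kernel, $nh^d$ is also the largest scale at which it is consistent for all distributions.
\end{remark}

\end{document}
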